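\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\cN}{\mathcal N}
\newcommand{\oN}{\overline{\mathcal N}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\td}{\operatorname{td}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[How Periodic Can a tanh Network Be?]{How Periodic Can a tanh Network Be? Error Floors for Physics-Informed Approximations of the Critical SQG Equation}
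\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abdo, Hu and Lin approximated periodic solutions of the critical surface quasi-geostrophic (SQG) equation by non-periodic \texttt{tanh} networks, using a loss that contains a periodicity residual. We prove limits of this method that hold for each nonzero mean-free initial datum. For data in $H^3$, networks with a bounded number of neurons stay at a positive distance from the solution, whatever their weights. The reason is that no nonconstant periodic analytic function is definable on a period in the real exponential field. For networks with $d$ hidden layers of arbitrary width, and weights of $\ell^1$ norm at most $M$ per neuron, we find exact asymptotics as $M\to\infty$. The least periodicity error at mean slope at least $v$ is $\exp(-e^{(1+o(1))M^{2d}/v})$. The whole loss is at least $\exp(-M^{(1+o(1))M^d})$, and without the Sobolev penalty this is attained for data in the lowest Fourier modes.
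\end{abstract}

\maketitle

\section{Introduction}
A standard neural network is not periodic, so the periodic fractional Laplacian $\Lambda=\sqrt{-\Delta}$ and Riesz transform $R=\na\Lambda^{-1}$ do not act on it. Abdo, Hu and Lin \cite{AHL} replaced them by
\[
\tilde\Lambda\phi(x)=P.V.\int_{\TT^2}(\phi(x)-\phi(x+y))K(y)\,dy,\qquad
\tilde R\phi(x)=P.V.\int_{\TT^2}\phi(x+y)R^*(y)\,dy,
\]
where $\TT^2=[-\pi,\pi]^2$ and $K$, $R^*$ are the periodic kernels of $\Lambda$ and $R$. They also added to the loss a \emph{periodicity residual}, which compares the network with its translates on an open set. For the critical SQG equation with regular data, they constructed \texttt{tanh} networks whose loss and error decay like a power of a resolution parameter.

The periodicity residual of a \texttt{tanh} network vanishes only if the network is constant in space. Indeed, by analyticity such a network is periodic everywhere, and it has a limit along every line. So the method always leaves an error. We ask how small this error can be.
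\begin{enumerate}
\item Can networks of a fixed size converge to a nonzero solution, if their weights are allowed to diverge?
\item How small can the periodicity residual be if the weights are bounded and the widths are free?
\item How small can the whole loss be under the same constraint?
\end{enumerate}

The answer to the first question is no, for every nonzero mean-free datum in $H^3$ (Theorem~\ref{size}). This does not follow from the observation above, because networks of fixed size do not form a closed set \cite{PRV,Fer}. We prove that no nonconstant periodic analytic function is definable on a period in the real exponential field (Theorem~\ref{def}), and the dissipation makes the solution analytic. This argument gives no rate. Any rate valid for all data must be very slow: for data in the lowest Fourier modes, $O((\log\log\frac1\epsilon)^3)$ neurons give accuracy $\epsilon$.

The other two questions have exact answers. Consider networks with a fixed number $d$ of hidden layers in which the weights entering each neuron have $\ell^1$ norm at most $M$, and let $M\to\infty$. If the mean slope of the network over a period must be at least $v>0$, the least periodicity error is
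\[
\exp\big(-e^{(1+o(1))M^{2d}/v}\big)
\]
(Theorem~\ref{per}). For every nonzero mean-free datum, the whole loss is at least
\[
\exp\big(-M^{(1+o(1))M^{d}}\big).
\]
When the Sobolev penalty of \cite{AHL} is omitted, equality holds for data in the lowest Fourier modes (Theorem~\ref{floor}). The first law comes from the finite total variation of a network along a line. The second comes from the growth of dissipative solutions backward in time.

The closest earlier result to Theorem~\ref{def} is Bianconi's theorem that no restriction of the sine to an interval is definable in the real exponential field \cite{Bia}. Like him, we combine the theorems of Wilkie \cite{Wil} and Ax \cite{Ax}, and the dimension count in our proof is familiar from the theory of exponential fields \cite{Kir}. Bianconi's argument is local and uses that the sine is a combination of complex exponentials. No such formula is available for an SQG solution, so we argue globally, by analytic continuation along the real axis.

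Upper bounds for approximation by \texttt{tanh} networks are given in \cite{DLM}, and exactly periodic architectures are analyzed in \cite{ACGHY}. Our weight constraint is that of Bartlett \cite{Bar}, and superposing neurons by Fourier analysis is classical \cite{Barron}. Doubly exponential scales are known to govern analytic continuation along a strip \cite{Tre}. Our contribution is to find the exact width and length of the relevant strip at each depth, and networks that attain both. We know of no earlier lower bound for the periodicity residual.

Section~\ref{S2} fixes the notation. Section~\ref{S3} treats the periodicity of networks, with no reference to a PDE. Section~\ref{S4} applies it to the SQG equation. The analyticity of solutions that we need is recalled in Appendix~\ref{AP}.

\section{Function Classes}\label{S2}
Fix $T>0$ and an integer $\ell\ge0$. We write $z=(t,x_1,x_2)$, $n\TT^2=[-n\pi,n\pi]^2$ and $\Omega_n=[0,T]\times n\TT^2$. We abbreviate $L^2(0,T;Y)$ to $L^2Y$. The tube $\{z\in\CC^3:|\Im z|_\infty\le h\}$ is denoted by $S_h$, and $\widehat F(\xi)=\int F(z)e^{-i\xi\cdot z}dz$.

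A \emph{network} with $d\geq 1$ hidden layers is a scalar function
\[
f=W_{d+1}h^d+b_{d+1},\qquad h^j=\tanh(W_jh^{j-1}+b_j),\qquad h^0=z.
\]
Its \emph{neurons} are the components of $h^1,\dots,h^d$. We write $f\in\cN_d(M,A)$ if every row of $W_1,\dots,W_d$ has $\ell^1$ norm at most $M$ and $|W_{d+1}|_1\le A$. The widths and biases are arbitrary. We set $\cN_d(M)=\cN_d(M,M)$, and a bar denotes closure in $C^\infty_{loc}(\RR^3)$. Placing networks side by side gives
\begin{equation}\label{sum}
\cN_d(M,A)+\cN_d(M,A')\subset\cN_d(M,A+A').
\end{equation}
In particular, $\cN_d(M)$ is convex.

For $k\in\ZZ^2$, let $[f]_k=f(t,x+2\pi k)-f(t,x)$. The \emph{periodicity error} of \cite{AHL} is given by
\[
\cE_G^{per}[f]^2=\sum_{|k|_\infty\le2}\|[f]_k\|^2_{L^2H^\ell(2\TT^2)}
+\sum_{j=1}^2\Big(\|[f]_{e_j}\|^2_{L^2H^{\ell+1}(2\TT^2)}
+\sum_{|\alpha|\le\ell}\|[(\pa_x^\alpha f)^2]_{e_j}\|^2_{L^2H^1(2\TT^2)}\Big).
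\]
If $P\in C^{\ell+2}$ is periodic in $x$ and $\|f-P\|_{C^{\ell+2}(\Omega_6)}\le\eta\le1$, then
\begin{equation}\label{cons1}
\cE_G^{per}[f]\le C_P\,\eta .
\end{equation}
Positive constants $c,C$ may depend on $d,\ell,T$, on the data and on a fixed parameter $\delta\in(0,\frac1{10})$. They never depend on $M$ or on the widths.

\section{Periodicity Properties of \texttt{tanh} Networks}\label{S3}

\subsection{Networks of bounded size}
\emph{Definable} means first-order definable, with real parameters, in $(\RR,+,\cdot,<,\exp)$. This structure is o-minimal \cite{Wil}, and we use the basic theory of dimension in such structures \cite{vdD}. We write $\td$ for transcendence degree, over $\CC$ unless indicated, and $e^y=(e^{y_1},\dots,e^{y_m})$. We need three known results.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item\label{F1} (Wilkie \cite{Wil}, Jones--Wilkie \cite{JW}.) Let $f$ be definable on an interval. Then on some open subinterval there are real analytic functions $g=(g_1,\dots,g_k)$, with $g_1=f$, such that $\Phi(x,g(x))=0$ and $\det\pa_g\Phi(x,g(x))\ne0$. Here $\Phi_1,\dots,\Phi_k$ are real polynomials in $x,g,e^x,e^g$.
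\item\label{F2} (Ax \cite[Theorem 3]{Ax}.) Consider a field of characteristic zero with a family of derivations $\pa$ whose common constants are $\mathcal C$. Let $y_1,\dots,y_m$ be $\QQ$-linearly independent modulo $\mathcal C$, and let $w_i\ne0$ satisfy $\pa w_i=w_i\pa y_i$ for all $\pa$. Then $\td_{\mathcal C}\mathcal C(y,w)\ge m+\operatorname{rank}(\pa y_i)$.
\item\label{F3} (Marker--Steinhorn \cite{MS}.) Types over $\RR$ are definable. Thus, if $X\subset\RR^k\times\RR^q$ is definable, $\theta_j\in\RR^q$ and $\mathcal V$ is an ultrafilter on $\mathbb N$, then $\{w:\{j:(w,\theta_j)\in X\}\in\mathcal V\}$ is definable.
\end{enumerate}

\begin{Thm}\label{def}
Let $f:\RR\to\RR$ be real analytic and $2\pi$-periodic. If the restriction of $f$ to $(-\pi,\pi)$ is definable, then $f$ is constant.
\end{Thm}

\begin{proof}
The system in \ref{F1} may change from one interval to the next. We show that finitely many systems describe $f$ on a dense subset of the whole line.

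Let $U\supset\RR$ be a strip in which $f$ is holomorphic. Call a real point \emph{good} if it lies in a subinterval as in \ref{F1}. Since $f$ is definable on each bounded interval, the good points form a dense open subset of $\RR$.

\smallskip
\noindent{\bf Step 1. A canonical set of exponentials.}
Let $a\in U$, and let $V$ be a finite-dimensional $\QQ$-vector space of holomorphic germs at $a$, taken modulo constants. If $y=(y_1,\dots,y_m)$ represents a basis of $V$, set
\[
\kappa(V)=\td\CC(x,f,y,e^y)-m .
\]
Another choice of $y$ gives a field with the same algebraic closure, so $\kappa$ is well defined. We have
\begin{equation}\label{sub}
\kappa(V)\ge1,\qquad \kappa(V+V')+\kappa(V\cap V')\le\kappa(V)+\kappa(V').
\end{equation}
The first inequality is \ref{F2} if $m\ge1$, and is clear if $m=0$. The second holds because the generators for $V'$ add no more transcendence degree to the field of $V$ than to the field of $V\cap V'$.

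By \eqref{sub}, the spaces with $\kappa=1$ are closed under intersection. So if there is one at $a$, there is a smallest one, $V_a$. Analytic continuation preserves linear and algebraic relations, and hence the value of $\kappa$ on every subspace. Therefore, if a basis of $V_a$ continues along a path in $U$ to a point $b$, it becomes a basis of $V_b$.

Let $a$ be good, let $V$ be spanned by $x,g_1,\dots,g_k$, and put $\LL=\CC(x,g,e^x,e^g)$. Differentiating $\Phi=0$ shows that $\LL$ is closed under $d/dx$. Suppose that a $\CC$-derivation $\pa$ of $\LL$ satisfies $\pa x=0$, and $\pa e^w=e^w\pa w$ for each $w$ in a basis of $V$ chosen among $x,g_1,\dots,g_k$. The last relation then holds for all of $x,g_1,\dots,g_k$. Applying $\pa$ to $\Phi=0$ gives $\pa g=0$, so $\pa=0$. The derivations of $\LL$ form a space of dimension $\td\LL$, and we imposed $\dim V+1$ linear conditions. Hence $\kappa(V)=1$.

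So $V_a$ exists at every good point. It has a basis $y$ made of integer combinations of $x,g_1,\dots,g_k$. These germs are real on the real axis, and $y_i,e^{y_i}\in\LL$. From now on we fix one good point $a$ and such a basis $y=(y_1,\dots,y_m)$.

\smallskip
\noindent{\bf Step 2. Continuation of $y$.}
Let $\KK$ consist of the elements of $\LL$ that are algebraic over $\CC(x,f,f',\dots)$. It is a differential subfield. We claim that $y_i'\in\KK$.

Since $\KK$ is algebraically closed in $\LL$, the ring $\LL\otimes_\KK\LL$ is a domain. Its fraction field is a differential field containing two copies $\LL$, $\widetilde\LL$ of $\LL$, with $\LL\cap\widetilde\LL=\KK$. Let $\mathcal C$ be its field of constants. For subspaces of the $\QQ$-span of $y,\tilde y$ modulo $\mathcal C$, define $\kappa$ as before, with transcendence degrees over $\mathcal C$. Here we use bases of integer combinations, whose exponentials are the corresponding monomials in the $e^{y_i}$ and their copies. Then \eqref{sub} holds by the same proof.

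By the Wronskian criterion, $\mathcal C$ is linearly disjoint over $\CC$ from $\LL$, and also from $\widetilde\LL$. So $\kappa$ keeps its old values on subspaces of $V_a$ and of its copy $\widetilde V_a$. Thus $\kappa(V_a\cap\widetilde V_a)=1$, and minimality forces $V_a=\widetilde V_a$. Each $y_i'$ is therefore a rational combination of the $\tilde y_j'$. It lies in $\LL\cap\widetilde\LL=\KK$, as claimed.

Consequently, each $y_i'$ is a root of a separable polynomial whose coefficients are meromorphic in $U$. So $y$ continues along every path in $U$ that avoids a certain closed discrete set $\Sigma$. Moving $a$ slightly, we may assume that $a\notin\Sigma$.

\smallskip
\noindent{\bf Step 3. Finitely many varieties.}
The group $\mathbb G=\CC^m\times(\CC^*)^m$ acts on $\CC^2\times\mathbb G$ by translation in the second factor. Let $W\subset\CC^2\times\mathbb G$ be the Zariski closure of the curve $(x,f,y,e^y)$ near $a$. It has dimension $m+1$. It is invariant under complex conjugation, because the curve is real for real $x$.

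Let $b\notin\Sigma$ be good, and continue $y$ to $b$. The continued curve still has Zariski closure $W$. The continued $y$ is a basis of $V_b$, and $V_b$ has a real basis. Hence $y=u+ic$ near $b$, where $u$ is real on the real axis and $c\in\RR^m$ is constant.

Put $\gamma=(ic,e^{ic})\in\mathbb G$, so that $\bar\gamma=\gamma^{-1}$. The real curve $(x,f,u,e^u)$ has Zariski closure $W_b=\gamma^{-1}W$, which must also be invariant under conjugation. This gives $\gamma^{-1}W=\gamma W$, so $\gamma^2$ belongs to the stabilizer $\mathbb G_W$ of $W$. The quotient $\mathbb G/\mathbb G_W$ is a connected abelian Lie group, so it has finitely many elements of order at most two. Hence only finitely many varieties $W_b$ occur.

\smallskip
\noindent{\bf Step 4. Conclusion.}
The complex analytic set
\[
Z_b=\{(x,r,y)\in\CC^{2+m}:(x,r,y,e^y)\in W_b\}
\]
contains the curve $\Gamma(x)=(x,f(x),u(x))$, for complex $x$ near $b$. Let $Y$ be an irreducible component of $Z_b$ that contains $\Gamma$. The coordinates $y_i$ are $\QQ$-independent modulo constants on $Y$, hence on any chart of its regular part. In such a chart, \ref{F2} gives $\td\CC(y,e^y)\ge m+\operatorname{rank}(dy)$. Adjoining $x$ and $r$ raises the transcendence degree at least as much as it raises the rank of the differentials. Thus
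\[
m+1=\dim W_b\ge m+\dim Y,
\]
and $Y$ is a curve. Its singular points are isolated, and the other components meet $\Gamma$ in isolated points. So $Z_b$ coincides with $\Gamma$ near $\Gamma(x)$, for all $x\ne b$ close to $b$.

Let $B\subset\RR^2$ consist of the points $(x,r)$ with the following property: for one of the finitely many sets $Z_b$ and some $u\in\RR^m$, the point $(r,u)$ is isolated in the real fiber of $Z_b$ over $x$. The set $B$ is definable and has countable vertical sections. So $B$ and its closure have dimension at most one. By the previous paragraph and continuity, the closure contains the whole graph of $f$.

A definable planar set of dimension at most one has only finitely many infinite horizontal sections. Since $f$ takes each of its values infinitely often, it has finitely many values. So it is constant.
\end{proof}

Smoothness would not be enough, as the periodic extension of $\exp(-1/(\pi^2-x^2))$ shows.

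\begin{cor}\label{lim}
Let $\phi$ be real analytic and periodic on $\RR^2$, and fix $t$ and $n$. Suppose that $f_j(t,\cdot)\to\phi$ almost everywhere in $\TT^2$, where the $f_j$ are networks with at most $n$ neurons. Then $\phi$ is constant.
\end{cor}

\begin{proof}
We may assume that all $f_j$ have the same architecture. For almost every $x_2$, the convergence holds for almost every $x_1$. Fix such an $x_2$ and write $f_j(t,x_1,x_2)=F(x_1,\theta_j)$, where $\theta_j$ lists the parameters and $F$ is definable.

Apply \ref{F3} to $\{(x_1,r,\epsilon,\theta):|F(x_1,\theta)-r|<\epsilon\}$. It shows that the limit of $F(\cdot,\theta_j)$ along a free ultrafilter is a definable partial function. This function equals $\phi(\cdot,x_2)$ almost everywhere in $(-\pi,\pi)$. By o-minimality it is defined and continuous there outside a finite set. So $\phi(\cdot,x_2)$ is definable on $(-\pi,\pi)$, and it is constant by Theorem~\ref{def}. Hence $\pa_1\phi=0$, and in the same way $\pa_2\phi=0$.
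\end{proof}

\subsection{Networks with bounded weights}
In this subsection $d$ is fixed, $M$ is sufficiently large, and
\[
h_M=\frac{\pi}{2M^d}.
\]
We start with two tools for lower bounds.

\begin{lem}\label{basic}
Every $f\in\cN_d(M)$ has the following properties:
\begin{enumerate}[label=\textbf{(N\arabic*)}]
\item\label{N1} $\int_\RR|\pa_1f|\,dx_1\le2M^d$ for all $t$ and $x_2$.
\item\label{N2} $f$ is holomorphic on $S_{(1-\delta)h_M}$, and $|f-b_{d+1}|\le CM$ there.
\end{enumerate}
\end{lem}

\begin{proof}
Along a line, a neuron of the first layer has variation at most $2$. Each later layer, and the output, multiplies this bound by at most $M$. This gives \ref{N1}.

For $|\Im w|<\pi/2$ we have
\begin{equation}\label{tan}
|\Im\tanh w|\le\tan|\Im w|,\qquad|\tanh w|\le\max(1,\tan|\Im w|).
\end{equation}
So the imaginary parts of the inputs to layer $j$ are bounded by $s_j$, where $s_1=(1-\delta)Mh_M$ and $s_{j+1}=M\tan s_j$. Since $s_j=O(1/M)$ for $j<d$, we get $s_d=(1-\delta+o(1))\pi/2$. This gives \ref{N2}.
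\end{proof}

\begin{lem}\label{prop}
Fix $C_0$, and let $p=M^d/(1-2\delta)$ and $L\ge1$. Let $g$ be holomorphic on $S_{(1-2\delta)h_M}$, with $|g|\le M^{C_0}$ and
\begin{equation}\label{eps}
\|g\|_{L^2(\Omega_1)}\le\epsilon_L:=\exp\big(-e^{p(L+T+3)}\big).
\end{equation}
Then $\|g\|_{C^2([-L,L]^3)}\le e^{-M}$ once $M$ is large, independently of $g$ and $L$.
\end{lem}

\begin{proof}
Cauchy's estimates give $\|g\|_{C^3(\RR^3)}\le M^C$. By interpolation, $|g|\le M^C\epsilon_L^{2/5}$ on $\Omega_1$. Write a point of $[-L-1,L+1]^3$ as $z_0+s\nu$, with $z_0=(T/2,0,0)$, $|\nu|_\infty=1$ and $0\le s\le L+T+1$.

The function $g(z_0+\zeta\nu)$ is holomorphic for $|\Im\zeta|<\pi/(2p)$, and $w=\tanh(p\zeta/2)$ maps this strip onto the unit disc. The segment $[-\frac12,\frac12]$ corresponds to points of $\Omega_1$. Its harmonic measure in the slit disc is at least $c(1-|w|)$, by comparison with $\log(1/|w|)$. At $\zeta=s$ we have $1-|w|\ge e^{-ps}$. The two-constants theorem gives
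\[
|g(z_0+s\nu)|\le M^C\epsilon_L^{\,ce^{-ps}}\le M^C\exp(-ce^{2p}).
\]
Interpolating with the $C^3$ bound on unit cubes completes the proof.
\end{proof}

The next lemma is a converse to \ref{N2}. It shows that the width $h_M$ is the right one.

\begin{lem}\label{sup}
Let $F$ be holomorphic on $S_{(1+\delta)h_M}$ and real on $\RR^3$. Suppose that
\[
|F(z)|\le\eta\,e^{-(|\Re z|_\infty-L)_+}
\]
for some $L\ge1$. Then $F\in\oN_d(M,M^CL^4\eta)$.
\end{lem}

\begin{proof}
We superpose translates of the steep neuron $\sigma$, defined as the $d$-fold iterate of $y\mapsto\tanh(My)$.

\smallskip
\noindent{\bf Step 1. The Fourier transform of $\sigma'$.} We claim that
\begin{equation}\label{mult}
\big|1/\widehat{\sigma'}(\tau)\big|+\big|(1/\widehat{\sigma'})'(\tau)\big|\le M^C(1+|\tau|)e^{h_M|\tau|}.
\end{equation}
Put $s(w)=\sigma(w/M^d)$, so that $\widehat{\sigma'}(\tau)=\widehat{s'}(\tau/M^d)$. If $d=1$, then $\widehat{s'}(\tau)=\pi\tau/\sinh(\pi\tau/2)$, and \eqref{mult} follows. If $d\ge2$, then
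\[
s=\tanh q,\qquad q=q_1\circ\dots\circ q_{d-1},\qquad q_j(w)=M^j\tanh(w/M^j).
\]
As $M\to\infty$, $q$ tends to the identity locally uniformly. By \eqref{tan} and the chain rule, uniformly in $|\Im w|\le4$,
\[
|\Im q|\le(1+o(1))|\Im w|,\qquad\arg q'=o(1),\qquad|q'|\le Ce^{-2|\Re w|/M^{d-1}}.
\]
Since $\Re q'>0$, the map $q$ is injective on this strip. Also $q(iy)/i\ge y$ for $0\le y\le4$. So $s$ has exactly two poles in $|\Im w|\le\pi$. They are simple, they lie at $\pm i\gamma$ with $\gamma\le\pi/2$, and their residue is $\rho=1+o(1)$.

By injectivity and the bound on $\Im q$, the image under $q$ of the lines $\Im w=\pm\pi$ stays at distance at least $\frac12$ from the poles of $\tanh$. On these lines, therefore, $|s'|\le C(\Re q')e^{-2|\Re q|}$. Hence $\int|s'|\le C$ and $\int|ws'|\le M^C$ along them. Shifting the contour gives
\[
\widehat{s'}(\tau)=2\pi\rho|\tau|e^{-\gamma|\tau|}+O(e^{-\pi|\tau|}),\qquad
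|(\widehat{s'})'(\tau)|\le M^C(1+|\tau|)e^{-\gamma|\tau|},
\]
with an implied constant independent of $M$.

On $\RR$ we have $s'\ge0$, $\int s'\le2$ and $s'\to\operatorname{sech}^2$ pointwise. So $s'\to\operatorname{sech}^2$ in $L^1$, and $\widehat{s'}\to\pi\tau/\sinh(\pi\tau/2)$ uniformly. We use this for bounded $\tau$ and the previous display for large $\tau$. It follows that $\widehat{s'}(\tau)\ge ce^{-\gamma|\tau|}$ for all $\tau$, which proves \eqref{mult}.

\smallskip
\noindent{\bf Step 2. Superposition.} Another contour shift gives
\[
|\widehat F(\xi)|+|\na\widehat F(\xi)|\le CL^4\eta\,e^{-(1+\delta)h_M|\xi|_1}.
\]
Write $\xi=\tau\omega$, with $\tau\in\RR$ and $|\omega|_1=1$. Fourier inversion becomes
\[
F(z)=\int F_\omega(\omega\cdot z)\,d\nu(\omega),\qquad \widehat{F_\omega}(\tau)=\tau^2\widehat F(\tau\omega),
\]
for a fixed finite measure $\nu$. Define $\mu_\omega$ by $\widehat{\mu_\omega}=i\tau\widehat{F_\omega}/\widehat{\sigma'}$. It is real and has mean zero. By \eqref{mult},
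\[
\|\mu_\omega\|_{L^1}\le C\|\widehat{\mu_\omega}\|_{H^1}\le M^CL^4\eta.
\]
The functions $\sigma*\mu_\omega$ and $F_\omega$ have the same derivative and vanish at infinity. Thus
\[
F(z)=\iint\sigma(\omega\cdot z-\beta)\,\mu_\omega(\beta)\,d\beta\,d\nu(\omega).
\]
Each $\sigma(\omega\cdot z-\beta)$ belongs to $\cN_d(M,1)$. We conclude by \eqref{sum}, after approximating the integral by finite sums.
\end{proof}

We will localize with the analytic cutoffs
\[
\chi_{p,L}(y)=1-\exp\Big(-\frac{\cosh pL}{\cosh py}\Big),\qquad
X_{p,L}(z)=\chi_{p,L}(t)\chi_{p,L}(x_1)\chi_{p,L}(x_2).
\]
If $p|\Im y|\le(1-\delta)\pi/2$, then both the modulus and the real part of $1/\cosh py$ are comparable to $e^{-p|\Re y|}$. Hence
\begin{equation}\label{cut}
|\chi_{p,L}(y)|\le Ce^{-p(|\Re y|-L)_+},\qquad
|1-\chi_{p,L}(y)|\le C\exp\big(-ce^{p(L-|\Re y|)}\big).
\end{equation}
The same bounds hold for $X_{p,L}$, with $|\Re z|_\infty$ in place of $|\Re y|$. They allow us to turn a moderate accuracy on a large cube into a very high accuracy on $\Omega_6$.

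\begin{lem}\label{corr}
Let $L=L(M)\to\infty$ with $L\le M^{d+1}$. Let $P$ be entire and real on $\RR^3$, and let $f_0\in\oN_d(M,M-1)$. Suppose that $E=P-f_0$ is holomorphic on $S_{(1+\delta)h_M}$, and that in this tube
\[
|E|\le CMe^{(|\Re z|_\infty-L)_+}\ \text{ everywhere},\qquad
|E|\le e^{-M^c}\ \text{ for }|\Re z|_\infty\le L+1.
\]
Then some $f\in\cN_d(M)$ satisfies $\|f-P\|_{C^{\ell+2}(\Omega_6)}\le\exp\big(-e^{(1-3\delta)M^dL}\big)$.
\end{lem}

\begin{proof}
Take $p=(1-2\delta)M^d$, so that \eqref{cut} holds in the tube. Lemma~\ref{sup} applies to $r=EX_{p,L}$ with $\eta=Ce^{-M^c}+CMe^{-p}$. It gives $r\in\oN_d(M,1)$, so $f_0+r\in\oN_d(M)$.

Let $L_0=T+6\pi+1$. For $|\Re z|_\infty\le L_0$ we have
\[
|P-f_0-r|=|E(1-X_{p,L})|\le C\exp\big(-ce^{p(L-L_0)}\big).
\]
Cauchy's estimates bound the derivatives at the cost of a factor $M^C$. It remains to choose $f\in\cN_d(M)$ close enough to $f_0+r$.
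\end{proof}

To build $f_0$, we use the later layers as an amplifier. Let $G$ be the $(d-1)$-fold iterate of $w\mapsto(M-1)\tanh w$. Then
\begin{equation}\label{amp}
u\in\oN_1(M,M-1)\quad\Longrightarrow\quad G(u)\in\oN_d(M,M-1).
\end{equation}
The inverse $G^{-1}$ is holomorphic in $|w|\le M/2$ and vanishes at $0$. Moreover,
\begin{equation}\label{amp2}
(G^{-1})'(w)=(1+o(1))M^{1-d}\quad\text{uniformly for }|w|\le CM^{1-\delta}.
\end{equation}

Constants are periodic, so a normalization is needed. We use the \emph{mean slope}
\[
\mathsf v(f)=\max_{0\le t\le T,\ |x_2|\le\pi}\ \frac1{2\pi}\int_{-\pi}^\pi|\pa_1f|\,dx_1 .
\]

\begin{Thm}\label{per}
Fix $d\ge1$ and $v>0$. The following hold as $M\to\infty$.
\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item\label{P1} Let $P(z)=A\cos(\xi\cdot z+\vartheta)$ with $2A|\xi|_1/\pi=v$. There are $f_M\in\cN_d(M)$ such that
\[
\|f_M-P\|_{C^{\ell+2}(\Omega_6)}\le\exp\big(-e^{(1-o(1))M^{2d}/v}\big).
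\]
\item\label{P2} We have
\[
\inf\big\{\cE_G^{per}[f]:f\in\cN_d(M),\ \mathsf v(f)\ge v\big\}=\exp\big(-e^{(1+o(1))M^{2d}/v}\big).
\]
\end{enumerate}
\end{Thm}

\begin{proof}
\noindent{\bf\ref{P1}:} Write $P(z)=Q(\omega\cdot z)$ with $\omega=\xi/|\xi|_1$. The mean of $|Q'|$ is $v$. Put
\[
L_1=(1-\delta)M^d/v,\qquad L=(1-2\delta)M^d/v,\qquad u=G^{-1}(Q\chi_{2,L_1}).
\]
Comparing the Fourier transforms of the derivatives gives the identity
\[
u(y)=\int_\RR\tanh(M(y-\beta))\mu(\beta)\,d\beta,\qquad
\mu(\beta)=\frac M{2\pi}\int_{-\pi/(2M)}^{\pi/(2M)}u'(\beta+is)\,ds .
\]
Consider a line $\Im y=s$ with $|s|\le\pi/(2M)$. By \eqref{cut} and Cauchy's estimates, the functions $\chi_{2,L_1}-\mathbf 1_{\{|\Re y|\le L_1\}}$ and $\chi_{2,L_1}'$ have $L^1$ norm at most $C$ on it. Also $Q'(\beta+is)=Q'(\beta)+O(1/M)$. With \eqref{amp2}, we obtain
\[
\|\mu\|_{L^1}\le\tfrac12(1+o(1))M^{1-d}\cdot2L_1v=(1-\delta+o(1))M\le M-1.
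\]
By \eqref{amp}, the function $f_0(z)=(Q\chi_{2,L_1})(\omega\cdot z)$ lies in $\oN_d(M,M-1)$. By \eqref{cut}, it satisfies the hypotheses of Lemma~\ref{corr}. That lemma gives the accuracy $\exp(-e^{(1-5\delta)M^{2d}/v})$, and $\delta$ is arbitrary.

\smallskip
\noindent{\bf\ref{P2}:} For the upper bound, apply \ref{P1} and \eqref{cons1} to $P=\frac\pi2v'\cos x_1$, where $v'>v$ is arbitrary.

For the lower bound, let $L=(1+\delta)M^d/v$, and let $\epsilon_L$ be as in \eqref{eps}. Suppose that $\mathsf v(f)\ge v$ and $\cE_G^{per}[f]\le\epsilon_L$. By \ref{N2} and Lemma~\ref{prop}, $|\pa_1[f]_{e_1}|\le e^{-M}$ on $[-L,L]^3$.

Take a line on which $\mathsf v(f)$ is attained. Along it, the variation of $f$ over each interval $[(2j-1)\pi,(2j+1)\pi]\subset[-L,L]$ is at least $2\pi v-CLe^{-M}$. There are at least $L/\pi-2$ such intervals. So the total variation is at least $(2+2\delta-o(1))M^d$, which contradicts \ref{N1}. Hence the infimum is at least $\epsilon_L$, and again $\delta$ is arbitrary.
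\end{proof}

\section{Consequences for the Critical SQG Equation}\label{S4}
We consider the periodic problem
\begin{equation}\label{SQG}
\pa_t\psi+R^\perp\psi\cdot\na\psi+\Lambda\psi=0,\qquad\psi(0)=\psi_0 .
\end{equation}
The datum $\psi_0$ always has mean zero. If $\psi_0\in H^s(\TT^2)$ for an integer $s\ge2$, there is a unique global solution, and it belongs to $C^{s-2}([0,T]\times\TT^2)$ (see \cite{CTV} and \cite[Appendix A]{AHL}).

We say that $\psi_0$ lies in the \emph{lowest modes} if it is a linear combination of $\cos x_j$ and $\sin x_j$, $j=1,2$. In that case $R^\perp\psi_0=\na^\perp\psi_0$, so $\psi=e^{-t}\psi_0$.

\subsection{The physics-informed errors}
The operators $\tilde\Lambda$ and $\tilde R$ are convolutions with compactly supported distributions. They agree with $\Lambda$ and $R$ on periodic functions, and they annihilate constants. By \cite[Section 3]{AHL},
\begin{equation}\label{op}
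|\pa^\alpha\tilde\Lambda\phi(x)|+|\pa^\alpha\tilde R\phi(x)|\le C\|\phi\|_{C^{|\alpha|+2}(x+\TT^2)}.
\end{equation}
The PDE residual is $\cR f=\pa_tf+\tilde R^\perp f\cdot\na f+\tilde\Lambda f$. The \emph{total error} is $\cE[f]=\|f-\psi\|_{L^2H^\ell(\TT^2)}$. The loss, or \emph{generalization error}, is given by
\begin{align*}
\cE_G[f]^2={}&\|\cR f\|^2_{L^2H^\ell(\TT^2)}+\|f(0)-\psi_0\|^2_{H^\ell(\TT^2)}\\
&+\sum_{j=1}^2\sum_{|\alpha|\le\ell}\|[\pa_x^\alpha f]_{e_j}\|^2_{L^2(\Omega_1\cap\{x_j=-\pi\})}+\cE_G^{per}[f]^2 .
\end{align*}
In \cite{AHL} a penalty $\lambda\|f\|^2_{L^2H^{\ell+3}(\TT^2)}$ is added, with $\lambda$ small depending on the desired accuracy. We take $\lambda=0$. Our lower bounds then hold for every $\lambda\ge0$. Our upper bounds persist if $\lambda$ is small enough, depending on the network.

Under the hypotheses of \eqref{cons1}, the bound \eqref{op} gives
\begin{equation}\label{cons2}
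\cE_G[f]\le\cE_G[P]+C_P\,\eta .
\end{equation}
The questions of the introduction now concern:
\begin{enumerate}[label=\textbf{Q\arabic*}:]
\item the number of neurons needed to make $\cE$ or $\cE_G$ small (Theorem~\ref{size});
\item the least value of $\cE_G^{per}$ among accurate networks in $\cN_d(M)$ (Corollary~\ref{persqg});
\item the least value of $\cE_G$ on $\cN_d(M)$ (Theorem~\ref{floor}).
\end{enumerate}

\subsection{Error floors}

\begin{Thm}\label{size}
Let $\psi_0\in H^{\max(3,\ell)}(\TT^2)$ be nonzero. Networks of any depth and with any weights are allowed below.
\begin{enumerate}[label=\textbf{(S\arabic*)}]
\item\label{Sa} For every $n$, the infimum of $\cE[f]$ over networks with at most $n$ neurons is positive. If $\psi_0$ is real analytic, so is the infimum of $\cE_G[f]$.
\item\label{Sb} If $\psi_0$ lies in the lowest modes and $\epsilon$ is small, some network with at most $C(\log\log\frac1\epsilon)^3$ neurons satisfies $\cE[f]+\cE_G[f]\le\epsilon$.
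\end{enumerate}
\end{Thm}

\begin{proof}
\noindent{\bf\ref{Sa}:} Suppose that $\cE[f_j]\to0$. Along a subsequence, for almost every $t$, we have $f_j(t,\cdot)\to\psi(t)$ almost everywhere. For small $t>0$, the function $\psi(t)$ is nonzero by continuity and has mean zero. It is real analytic by Lemma~\ref{an}. This contradicts Corollary~\ref{lim}. If $\psi_0$ is analytic and $\cE_G[f_j]\to0$, the same argument applies at $t=0$.

\smallskip
\noindent{\bf\ref{Sb}:} The identity and the square are $C^\infty_{loc}$ limits of difference quotients of $\tanh$, as in \cite{DLM}. Consider a polynomial that is evaluated by $k$ additions and multiplications, with arbitrary constants and a bounded number of stored values. It is then a $C^\infty_{loc}$ limit of networks with $O(k)$ neurons.

It suffices to evaluate in this way, with $k=O(\log^3N)$, a complex polynomial that is within $N^C2^{-N}$ of $e^\zeta$ for $|\zeta|\le\frac1{20}$. Indeed, rescaling and a fixed number of squarings then give $e^{-t+ix_j}$ on a complex neighborhood of $\Omega_6$. Cauchy's estimates and \eqref{cons2} finish the proof, with $N\approx 2\log_2\frac1\epsilon$.

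We use Brent's algorithm \cite{Bre}. For $|w-1|\le\frac12$, start the Newton iterations $y\mapsto y(2-wy)$ and $y\mapsto y(3-wy^2)/2$ at $y=1$. They give $w^{-1}$ and $w^{-1/2}$ to accuracy $2^{-N}$ in $O(\log N)$ steps. Now let $w$ lie in $B=\{|w-1|\le\frac1{10}\}$, and set
\[
a_0=1,\qquad b_0=2^{-N}w,\qquad a_{j+1}=\tfrac12(a_j+b_j),\qquad b_{j+1}=\sqrt{a_jb_j}.
\]
The common limit $a_\infty$ satisfies $\pi/(2a_\infty)=\log(4/b_0)+O(|b_0|)$ \cite[Chapter 1]{BB}.

We compute with $\alpha_j=a_j(w)/a_j(1)$ and $\beta_j=b_j(w)/b_j(1)$. Then $\alpha_{j+1}$ is a convex combination of $\alpha_j$ and $\beta_j$ with constant coefficients, and $\beta_{j+1}=\sqrt{\alpha_j\beta_j}$. Both stay in $B$, because $B$ and $\log B$ are convex. So each step costs $O(\log N)$ operations and amplifies earlier errors by a bounded factor.

The ratio $r_j=b_j/a_j$ obeys $r_{j+1}=2\sqrt{r_j}/(1+r_j)$. At $w=1$ we have $r_{j+1}\ge\sqrt{r_j}$, so $r_j(1)\ge0.99$ after $O(\log N)$ steps. Then $|r_j-1|\le\frac14$ on $B$, and from there the convergence is quadratic. Hence $O(\log^2N)$ operations give $\log w$ on $B$ to accuracy $N^C2^{-N}$. Finally, $O(\log N)$ steps of the Newton iteration $w\mapsto w(1+\zeta-\log w)$, started at $w=1$, give $e^\zeta$.
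\end{proof}

\begin{rem}
The obstruction in \ref{Sa} is due to periodicity. We have $e^{-t}=\lim_{b\to\infty}\frac12e^{2b}(1-\tanh(\frac t2+b))$. So if $\cos x_1$ is supplied as an input, as in \cite{ACGHY}, the solution $e^{-t}\cos x_1$ is a limit of networks of fixed size.
\end{rem}

\begin{cor}\label{persqg}
Fix $d\geq1$, $\psi_0\in H^{\ell+4}(\TT^2)$ and $0<\epsilon<\|\psi_0\|_{L^2}$. There are $c,C>0$, depending also on $\epsilon$, such that for large $M$
\[
\exp(-e^{CM^{2d}})\le\inf\big\{\cE^{per}_G[f]:f\in\cN_d(M),\ \cE_G[f]\le\epsilon\big\}\le\exp(-e^{cM^{2d}}).
\]
\end{cor}

\begin{proof}
If $\cE_G[f]\le\epsilon$, the Poincar\'e--Sobolev inequality gives $\|\na f(0)\|_{L^1(\TT^2)}\ge c(\|\psi_0\|_{L^2}-\epsilon)$. After exchanging $x_1$ and $x_2$ if necessary, $\mathsf v(f)\ge c$. The lower bound follows from \ref{P2}.

Since $\psi\in C^{\ell+2}$, \eqref{cons2} provides a trigonometric polynomial $P$ in $(t,x)$, $2\pi$-periodic in $x$, with $\cE_G[P]<\epsilon$. Up to a constant, $P$ is an average of finitely many waves as in \ref{P1}. The upper bound follows from the convexity of $\cN_d(M)$, \eqref{cons1} and \eqref{cons2}.
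\end{proof}

The whole loss has a higher floor. A very small residual stays small for some negative time, during which the dissipation forces the network to be large.

\begin{Thm}\label{floor}
Fix $d\ge1$, and let $\psi_0\in H^\ell(\TT^2)$ be nonzero. As $M\to\infty$,
\[
\inf_{f\in\cN_d(M)}\cE_G[f]\ge\exp\big(-M^{(1+o(1))M^d}\big).
\]
If $\psi_0$ lies in the lowest modes, equality holds.
\end{Thm}

\begin{proof}
\noindent{\bf Step 1. Continuation to negative times.}
Let $L=(1+\delta)\log M$, and suppose that $\cE_G[f]\le\epsilon_L$, with $\epsilon_L$ as in \eqref{eps}. The functions $\cR f$ and $[f]_k$, $|k|_\infty\le2$, do not depend on the output bias. By \ref{N2}, \eqref{op} and Cauchy's estimates, they are holomorphic and bounded by $M^C$ on $S_{(1-2\delta)h_M}$. By Lemma~\ref{prop}, their $C^2$ norms on $[-L,L]^3$ are at most $e^{-M}$.

Choose a smooth $\rho\ge0$, supported in $2\TT^2$, with $\sum_k\rho(\cdot+2\pi k)=1$. Define the periodic function
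\[
F(t,x)=\sum_{k\in\ZZ^2}\rho(x+2\pi k)f(t,x+2\pi k).
\]
For $x\in2\TT^2$ we have $F-f=\sum_{|k|_\infty\le2}\rho(x+2\pi k)[f]_k$. Hence
\[
\|F-f\|_{C^2([-L,0]\times2\TT^2)}\le Ce^{-M}.
\]
By \eqref{op}, it follows that
\[
|\pa_tF+R^\perp F\cdot\na F+\Lambda F|\le M^Ce^{-M}\quad\text{on }[-L,0]\times\TT^2 .
\]

\noindent{\bf Step 2. Energy decay.}
Let $F^\circ$ be $F$ minus its spatial mean. The field $R^\perp F$ is periodic and divergence free, and $\Lambda\ge1$ on functions of mean zero. So on $[-L,0]$,
\[
\frac12\frac d{dt}\|F^\circ\|_{L^2}^2+\|F^\circ\|_{L^2}^2\le M^Ce^{-M}\|F^\circ\|_{L^2}.
\]
Since $|f-b_{d+1}|\le M$ on $\RR^3$, we have $\|F^\circ(-L)\|_{L^2}\le CM$. Therefore
\[
\|F^\circ(0)\|_{L^2}\le CM^{-\delta}+M^Ce^{-M}.
\]
On the other hand, $\|F^\circ(0)-\psi_0\|_{L^2}\le\epsilon_L+Ce^{-M}$. For large $M$ this contradicts $\psi_0\ne0$. So the infimum is at least $\epsilon_L$. Since $\delta$ is arbitrary, the lower bound follows.

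\smallskip
\noindent{\bf Step 3. Sharpness.}
Let $\psi_0$ lie in the lowest modes, so that $\psi=e^{-t}\psi_0$ is entire. Put
\[
L_1=(1-\delta)\log M,\qquad L=(1-2\delta)\log M,\qquad f_0=\psi X_{2,L_1}.
\]
By \eqref{cut}, on $S_{1/2}$ we have
\[
|f_0|\le CM^{1-\delta}e^{-(|\Re z|_\infty-L_1)_+}.
\]
By \eqref{amp2}, $u=G^{-1}(f_0)$ obeys the same bound. Apply Lemma~\ref{sup} to $u$, with one hidden layer and with $M$ replaced by a large constant $M_0$. It gives
\[
u\in\oN_1(M_0,CM^{1-\delta}\log^4M)\subset\oN_1(M,M-1).
\]
Thus $f_0\in\oN_d(M,M-1)$, by \eqref{amp}.

The difference $\psi-f_0$ is bounded by $Ce^{|\Re z|_\infty}$ on $S_{1/2}$. Where $|\Re z|_\infty\le L+1$, it is bounded by $CM\exp(-cM^{2\delta})$. Lemma~\ref{corr} and \eqref{cons2} now give $f\in\cN_d(M)$ with
\[
\cE_G[f]\le C\exp\big(-M^{(1-5\delta)M^d}\big).
\]
Since $\delta$ is arbitrary, this proves equality.
\end{proof}

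\subsection{Conclusion}
For no nonzero datum can the networks of \cite{AHL} converge to the solution with a bounded number of neurons. At fixed depth, their loss cannot tend to zero while the $\ell^1$ norms of the weights stay bounded. The constants in \ref{P2} and Theorem~\ref{floor} are optimal. Two points remain open. The bound in \ref{Sa} is not effective, so a gap separates it from \ref{Sb}. Also, we have shown equality in Theorem~\ref{floor} only for the lowest modes, and other data may have a higher floor.

\appendix
\section{Analyticity of Solutions to the SQG Equation}\label{AP}
Spatial analyticity for \eqref{SQG} is well known. We include the short-time statement that we use, with a proof by the Gevrey energy method of \cite{FT,LO}.

\begin{lem}\label{an}
If $\psi_0\in H^3(\TT^2)$, then $\psi(t)$ is real analytic for all sufficiently small $t>0$.
\end{lem}

\begin{proof}
We estimate the Fourier--Galerkin approximations. Put $\varphi=e^{t\Lambda/2}\psi$, $\|\varphi\|_r=\|\Lambda^r\varphi\|_{L^2}$ and $\mathsf m=\Lambda^3e^{t\Lambda/2}$. Since $u=R^\perp\psi$ is divergence free,
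\[
\frac12\frac d{dt}\|\varphi\|_3^2+\frac12\|\varphi\|_{7/2}^2=-([\mathsf m,u\cdot\na]\psi,\mathsf m\psi)_{L^2}.
\]
For nonzero frequencies $j$, $k$ and $j+k$, let $n=\min(|j|,|k|)$ and $N=\max(|j|,|k|)$. The mean value theorem gives
\[
|k|\,|\mathsf m(j+k)-\mathsf m(k)|\le Cn(N^3+tN^4)e^{t(|j|+|k|)/2}.
\]
We also have $N^{1/2}\le(2n|j+k|)^{1/2}$ and $\sum_j|j|^{3/2}|\widehat\varphi_j|\le C\|\varphi\|_3$. By Young's convolution inequality,
\[
\frac d{dt}\|\varphi\|_3^2+\|\varphi\|_{7/2}^2\le C\|\varphi\|_3^3+Ct\|\varphi\|_3\|\varphi\|_{7/2}^2 .
\]
Hence $\|\varphi(t)\|_3\le2\|\psi_0\|_3$ on an interval $[0,t_0]$ that does not depend on the truncation. The bound passes to the limit, which is $\psi$ by uniqueness. So the Fourier coefficients of $\psi(t)$ decay exponentially for $0<t\le t_0$.
\end{proof}

\end{document}
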